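# A Short Proof of Global Convergence of Nonsmooth Trust Region Methods with Locally Uniform Model Accuracy

Claude

*Autonomous unpublished manuscript*

**Key Words:** trust region methods, nonsmooth optimization, accumulation points, strict models

**Abbreviated Title:** A Short Convergence Proof for Trust Region Methods

## Abstract

Dennis, Li and Tapia stated that, under five assumptions, every accumulation point of their nonsmooth trust region (TR) algorithm is stationary. A one-dimensional example shows that this statement is false. Their argument uses a sixth, unstated assumption: the first-order accuracy of the models must be locally uniform. With that assumption, which holds for all the models in their case studies, we give a short proof of the theorem. The proof follows a single quantity, the radius plus a multiple of the distance to the accumulation point. Under the original five assumptions and a closed parameter set, the same argument gives a necessary and sufficient condition for all accumulation points to be stationary.

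## 1 Introduction

A trust region method chooses each step by minimizing a model of the objective function over a ball. It then adjusts the radius by comparing the decrease obtained with the decrease predicted. Dennis, Li and Tapia [5] proposed a general convergence theory for such methods applied to

$$\min f(x), \tag{1}$$

where $f:R^n\to R$ is locally Lipschitz. We use their setting.

Fix a norm on $R^n$, a starting point $x_0$ and a radius $\delta_0>0$, and let $L_0=\{x\mid f(x)\le f(x_0)\}$. To each $x\in L_0$ and each parameter $p\in P\subset R^l$ corresponds a local model $m(x,p)(s)$. It is a continuous real function of $s\in R^n$ with $m(x,p)(0)=f(x)$. Fix constants

$$0<\tau\le1,\qquad 0<c_0<c_1<1,\qquad 0<\rho_0<1<\rho_1 .$$

A trial step $s_k$ must satisfy

$$\|s_k\|\le\delta_k \tag{2}$$

and achieve the fraction $\tau$ of the best model decrease:

$$pred_k\triangleq f(x_k)-m(x_k,p_k)(s_k)\ \ge\ \tau\,[f(x_k)-m(x_k,p_k)(s)]\quad\text{whenever }\|s\|\le\delta_k. \tag{3}$$

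In particular $pred_k\ge0$. The step is judged by the ratio

$$r_k=\frac{f(x_k)-f(x_k+s_k)}{pred_k}. \tag{4}$$

We set $r_k=0$ if $pred_k=0$, so that every run is infinite. Iteration $k$ of the *basic TR algorithm* is as follows.

**STEP 1:** Find $s_k$ satisfying (2) and (3).

**STEP 2:** Evaluate $r_k$.

**STEP 3:** If $r_k>c_0$, call the iteration *successful*, put $x_{k+1}=x_k+s_k$ and choose $p_{k+1}\in P$. Otherwise keep $x_k$ and $p_k$. In either case put

$$\delta_{k+1}=\begin{cases}\rho_0\delta_k,& r_k\le c_0,\\ \delta_k,& c_0<r_k\le c_1,\\ \rho_1\delta_k,& c_1<r_k.\end{cases}$$

The main result of Dennis, Li and Tapia [5, Theorem 4.3] asserts that every accumulation point of $\{x_k\}$ is stationary under Assumptions 2.1 through 2.5 below. **That assertion is false as printed, so we prove a corrected form.** Our results are the following.

1. For every choice of the constants, there is an example satisfying Assumptions 2.1 through 2.5 in which the iterates converge to a nonstationary point (Theorem 2.2).

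2. An accumulation point is stationary if the uniformity tacitly used in [5], our Assumption 2.6, holds at that point (Theorem 4.2). Regularity, continuity in $(x,p)$ and boundedness of $P$ are then unnecessary.

3. Under Assumptions 2.1 through 2.5 with $P$ closed, all accumulation points are stationary if and only if the run enlarges all sufficiently small radii near each nonstationary point (Theorem 4.3).

The uniformity condition is not new. It is a two-sided form of the *strictness* used by Noll and his coauthors [1, 7], and Chen, Milzarek and Wen [2] survey similar hypotheses. Nonconvergence of nonsmooth TR methods has also been observed before [1, 3]. The example of Christof, De los Reyes and Meyer [3, Lemma 2.15] uses the model $f(x)+f^\circ(x;s)$, which is discontinuous in $x$ and so lies outside the theory of [5].

The difficult part of a convergence proof is to control small radii, and earlier work does this in three ways.

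- Dennis, Li and Tapia [5, Lemma 4.2] renumber the iterations and pass to nested subsequences. They trace the iterates back to their last entry into a neighborhood and sum a geometric series.
- The classical argument first proves a $\liminf$ result. It then obtains the full result by summing step lengths over excursions of the iterates [4, Theorem 6.4.6]. See [6, §2] and [8, §2.6] for recent accounts.
- Christof, De los Reyes and Meyer [3, Proposition 2.11 and Theorem 2.13] treat vanishing and nonvanishing radii directly. They use a different algorithm, which raises the radius to at least a fixed value after each success.

Our proof makes the same division into two cases as [3], with no reset of the radius. The idea that expansion of the radius controls the distance traveled comes from [5, Lemma 4.2]. Our contribution is to reduce that idea to one triangle inequality for

$$w_k=\delta_k+(\rho_1-1)\|x_k-x^*\|,$$

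which acts like a Chetaev function in stability theory. No backward tracing, sum of step lengths or preliminary $\liminf$ theorem is needed, and no result of [5] is used.

The assumptions and counterexamples are in §2. In §3 we verify Assumption 2.6 for the models studied in [5]. The convergence proof is in §4, which needs only the definitions from §2. Some final remarks appear in §5.

## 2 Assumptions

We fix terminology in §2.1 and list the hypotheses in §2.2. In §2.3 we show that the first five do not suffice.

### 2.1 Notation and Terminology

**Definition 2.1** *For a locally Lipschitz function $f$, Clarke's directional derivative is*

$$f^\circ(x;d)\triangleq\limsup_{y\to x,\ t\downarrow0}\frac{f(y+td)-f(y)}{t}.$$

*The point $x$ is stationary if $f^\circ(x;d)\ge0$ for all $d$, that is, if $0\in\partial f(x)$. The function is regular at $x$ if, for every $d$, the one-sided derivative $f'(x;d)$ exists and equals $f^\circ(x;d)$.*

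In the examples we use two standard facts. A finite convex function is locally Lipschitz and regular, and these properties persist when a continuously differentiable function is added.

As in [5], the relative error of the model is

$$\theta(x,p)(s)\triangleq\frac{f(x+s)-m(x,p)(s)}{\|s\|}\quad(s\neq0),$$

and we put $\theta(x,p)(0)=0$.

### 2.2 The Original Assumptions and the Missing One

The hypotheses of [5] are these.

**Assumption 2.1:** $f$ is regular at each point of $L_0$.

**Assumption 2.2:** Each model $m(x,p)$ is a locally Lipschitz, regular function of $s$.

**Assumption 2.3:** $m(x,p)(0)=f(x)$ and $m(x,p)^\circ(0;d)=f^\circ(x;d)$ for all $(x,p)\in L_0\times P$ and all $d$.

**Assumption 2.4:** The map $(x,p)\mapsto m(x,p)(s)$ is continuous for each fixed $s$.

**Assumption 2.5:** $P$ is bounded.

In [5, Lemma 2.13] it is shown that $\theta(x,p)(s)\to0$ as $s\to0$ with $(x,p)$ *fixed*. The proof of [5, Theorem 4.1], at its formulas (11) and (12), applies this limit with one threshold on $\|s\|$ for all nearby $x$ and all $p$. What that step uses is the following condition at a point $x^*\in L_0$.

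**Assumption 2.6 (at $x^*$):** For each $\varepsilon>0$ there is $\sigma>0$ such that $|\theta(x,p)(s)|\le\varepsilon$ for all $(x,p)\in L_0\times P$ and all $s$ with $\|x-x^*\|\le\sigma$ and $\|s\|\le\sigma$.

### 2.3 Convergence to a Nonstationary Point

The next theorem shows that no other argument could avoid an additional hypothesis.

**Theorem 2.2** *For any admissible $\tau,c_0,c_1,\rho_0,\rho_1$, there are a convex function $f:R\to R$ with compact level sets, initial data, and models satisfying Assumptions 2.1 through 2.5 for which the basic TR algorithm, with exact model minimization, converges to a nonstationary point.*

**Proof.** Let $P$ be a single point, which we omit from the notation. Take $x_0=\delta_0=1$, $K=2(1+\rho_1)/c_0$, and

$$f(x)=|x+1|,\qquad m(x)(s)=f(x+s)-K\,\frac{xs^2}{x^2+s^2},$$

where the fraction is $0$ at $x=s=0$. The fraction has absolute value at most $|x|$, so it is jointly continuous. For each fixed $x$ it is smooth in $s$, with value and derivative zero at $s=0$. Hence Assumptions 2.1 through 2.5 hold.

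We show by induction that $0<\delta_k\le x_k$. This is true for $k=0$, and an unsuccessful iteration preserves it. Suppose it holds at a successful iteration $k$. For $|s|\le\delta_k$,

$$f(x_k)-m(x_k)(s)=-s+K\,\frac{x_ks^2}{x_k^2+s^2}.$$

Both terms are largest at $s=-\delta_k$, so $s_k=-\delta_k$. With $u=\delta_k/x_k\le1$ we obtain

$$\frac1{c_0}>\frac1{r_k}=1+\frac{Ku}{1+u^2}>\frac{Ku}{2}=\frac{(1+\rho_1)u}{c_0}.$$

Thus $(1+\rho_1)\delta_k<x_k$, and $\delta_{k+1}\le\rho_1\delta_k<x_k-\delta_k=x_{k+1}$.

The iterates are therefore positive and nonincreasing. They converge to some $x^*\ge0$, where $f'(x^*)=1$. □

In this example $\theta(x)(-x)=K/2$ for $0<x\le1$, so Assumption 2.6 fails at $0$. The ratio at the point $x$ with radius $x$ is $1/(1+K/2)<c_0$. The example therefore contradicts Theorem 4.1, Theorem 4.3 and Corollary 4.4 of [5].

Convexity of the models does not remove the difficulty. The following example uses the cycle of [3, Lemma 2.15], with the model altered to be continuous in $x$.

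**Example 2.3** Let

$$f(x)=\max\{3x,\,x\},\qquad m(x)(s)=\max\{3(x+s),\ x+s-2\max(x,0)\}.$$

The model is jointly continuous and convex in $s$. It equals $f(x+s)$ if $x\le0$, and it equals $3(x+s)$ if $x>0$ and $s\ge-2x$. Hence Assumptions 2.1 through 2.5 hold.

Take $c_0=3/4$, $\rho_0=1/4$, $\rho_1=2$ and exact steps. For $y>0$, the state $(x_k,\delta_k)=(y,y/2)$ has ratio $1$ and leads to $(y/2,y)$. That state has ratio $2/3$ and leads to $(y/2,y/4)$. Starting from $(1,1/2)$, the iterates thus converge to $0$, although $f^\circ(0;-1)=-1$.

## 3 Case Studies

Adding Assumption 2.6 excludes none of the models considered in [5, §3]. They share a composite form whose uniform accuracy is well known; compare [1, Remark 2] and [7, Remark 2.13].

### 3.1 Composite Models

**Lemma 3.1** *Let $f=h\circ F$, where $h:R^q\to R$ is convex and $F:R^n\to R^q$ is continuously differentiable. Let*

$$m(x,p)(s)=h(F(x)+F'(x)s)+\tfrac12s^TB(x,p)s. \tag{5}$$

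*If the matrices $B(x,p)$ are uniformly bounded for $x$ near $x^*\in L_0$ and $p\in P$, then Assumption 2.6 holds at $x^*$.*

**Proof.** Let $K$ be a Lipschitz constant for $h$ near $F(x^*)$. By the mean value inequality there is a constant $C$ such that, for $x$ near $x^*$, small $s$ and all $p$,

$$|\theta(x,p)(s)|\le K\max_{0\le t\le1}\|F'(x+ts)-F'(x)\|+C\|s\|.$$

The right side does not depend on $p$ and tends to $0$ as $(x,s)\to(x^*,0)$. □

### 3.2 The Methods Studied by Dennis, Li and Tapia

**The smooth problem.** Take $F=f$, let $h$ be the identity, and let $B(x,p)=p$ range over a bounded set of matrices.

**Fletcher's method.** The objective is $g(x)+h_0(c(x))$, with $g,c$ of class $C^2$ and $h_0$ polyhedral convex. Take $F=(g,c)$ and $h(u,v)=u+h_0(v)$. The matrix $B(x,\lambda)=\nabla^2g(x)+\sum_i\lambda_i\nabla^2c_i(x)$ satisfies the condition of Lemma 3.1 when the multipliers $\lambda$ range over a bounded set, as in [5].

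**Powell and Yuan's method.** The model is (5) with $B(x,p)=p$. As in [5], we take these matrices to be bounded.

**Zhang, Kim and Lasdon's method.** Here $F$ lists the objective and constraint functions, $h$ is the weighted $l_1$ penalty with fixed positive weights, and $B=0$.

**The methods of Duff, Nocedal and Reid and of El Hallabi and Tapia.** Here $h$ is a norm and $B=0$.

Theorem 4.2 therefore applies to each of these models when it is used in the basic TR algorithm. We make no claim about variants with other acceptance tests, such as Fletcher's choice $c_0=0$.

## 4 Convergence Analysis

Throughout this section the iterates are generated by the basic TR algorithm in the setting of §1. The values $f(x_k)$ are nonincreasing, so all iterates and their accumulation points lie in $L_0$. Also

$$\|x_{k+1}-x_k\|\le\delta_k\le\delta_{k+1}/\rho_0. \tag{6}$$

The following lemma describes how an accumulation point can be approached. It requires no accuracy of the models.

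**Lemma 4.1** *Let $x^*$ be an accumulation point of $\{x_k\}$. There is a subsequence along which $x_k\to x^*$ and either*

*(a) $\delta_k\to0$ and $r_k\le c_1$, or*

*(b) $\liminf\delta_k>0$ and $pred_k\to0$.*

**Proof.** Put $w_k=\delta_k+(\rho_1-1)\|x_k-x^*\|>0$.

Suppose $\inf w_k=0$. The indices $k$ for which $w_{k+1}$ is smaller than all earlier terms form an infinite subsequence, along which $w_{k+1}\to0$. By (6), $\delta_k\to0$ and $x_k\to x^*$ along it. From $w_{k+1}<w_k$ and the triangle inequality,

$$\delta_{k+1}<\delta_k+(\rho_1-1)\|x_{k+1}-x_k\|\le\rho_1\delta_k.$$

Hence $r_k\le c_1$, and (a) holds.

Suppose $\inf w_k>0$. Infinitely many iterations are successful, since otherwise $x_k=x^*$ eventually and $w_k=\delta_k\to0$. Unsuccessful iterations do not move the iterate, so $x_k\to x^*$ along some subsequence of successful iterations. Along it, $\liminf\delta_k\ge\inf w_k>0$ and

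$$0\le c_0\,pred_k\le f(x_k)-f(x_{k+1})\le f(x_k)-f(x^*)\to0.$$

Hence (b) holds. □

We can now prove the corrected global convergence theorem.

**Theorem 4.2** *Let $f$ be locally Lipschitz, and let $x^*$ be an accumulation point of a sequence generated by the basic TR algorithm. If Assumption 2.6 holds at $x^*$, then $x^*$ is a stationary point of $f$.*

**Proof.** Otherwise $f^\circ(x^*;d)<-2\eta$ for some unit vector $d$ and some $\eta>0$. By Definition 2.1 and Assumption 2.6 there is $\sigma>0$ such that

$$f(x)-m(x,p)(td)=f(x)-f(x+td)+t\,\theta(x,p)(td)\ \ge\ 2\eta t-\eta t=\eta t$$

whenever $(x,p)\in L_0\times P$, $\|x-x^*\|\le\sigma$ and $0<t\le\sigma$. By (3),

$$pred_k\ge\tau\eta\min(\delta_k,\sigma)\qquad\text{whenever }\|x_k-x^*\|\le\sigma. \tag{7}$$

This excludes case (b) of Lemma 4.1. In case (a), for large $k$ in the subsequence, (2), (4) and (7) give

$$0<1-c_1\le1-r_k=\frac{\theta(x_k,p_k)(s_k)\,\|s_k\|}{pred_k}\le\frac{|\theta(x_k,p_k)(s_k)|}{\tau\eta}.$$

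The right side tends to $0$ by Assumption 2.6, a contradiction. □

The two estimates in this proof are the usual ones for TR methods, as in [5, Theorem 4.1]. The simplification lies in Lemma 4.1.

That lemma also determines when the conclusion is valid under the original assumptions. We take $P$ to be closed. The proof of [5, Theorem 4.3] does so implicitly, since it applies the assumptions at a limit of the parameters $p_k$.

**Theorem 4.3** *Let Assumptions 2.1 through 2.5 hold, with $P$ closed. All accumulation points of a run of the basic TR algorithm are stationary if and only if the run has the following property.*

*(R) For each nonstationary $\hat x\in L_0$ there is $\sigma>0$ such that $r_k>c_1$ whenever $\|x_k-\hat x\|\le\sigma$ and $\delta_k\le\sigma$.*

**Proof.** Assume (R), and suppose that $x^*$ is a nonstationary accumulation point. Then case (a) of Lemma 4.1 is impossible, so (b) holds. After thinning the subsequence we have $\delta_k\ge\beta>0$ and $p_k\to p^*\in P$. For each fixed $s$ with $\|s\|\le\beta$, Assumption 2.4 lets us pass to the limit in (3). This gives

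$$m(x^*,p^*)(s)\ge f(x^*)=m(x^*,p^*)(0).$$

By Assumption 2.3, $f^\circ(x^*;d)=m(x^*,p^*)^\circ(0;d)\ge0$ for all $d$, a contradiction.

Conversely, suppose that all accumulation points are stationary and that $\hat x$ is not stationary. Some ball about $\hat x$ contains $x_k$ for only finitely many $k$. Choose $\sigma>0$ smaller than the radius of this ball and smaller than the corresponding $\delta_k$. Then (R) holds vacuously at $\hat x$. □

Property (R) follows from the conclusion claimed in [5, Theorem 4.1], taken with the threshold $c_1$ as in [5, Lemma 4.2]. Thus our proof also applies, for closed $P$, under any other added hypothesis that makes that conclusion valid.

**Corollary 4.4** *Let $f$ be locally Lipschitz, and let Assumption 2.6 hold at every nonstationary point of $L_0$. If $L_0$ or $\{x_k\}$ is bounded, then $\{x_k\}$ has accumulation points, and all of them are stationary.*

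**Proof.** In either case $\{x_k\}$ is bounded, so it has an accumulation point. A nonstationary accumulation point would contradict Theorem 4.2. □

## 5 Conclusions

The five assumptions of Dennis, Li and Tapia do not force accumulation points to be stationary, even for a convex function of one variable. Their conclusion is correct once the first-order accuracy of the models is locally uniform, and this covers all the models in their case studies.

The proof then rests on one observation: an iteration that enlarges the radius cannot decrease $\delta_k+(\rho_1-1)\|x_k-x^*\|$. The argument uses the conditions $\rho_1>1$ and $c_0>0$, both of which are part of the algorithm in [5].
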